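# How Many Preference Bits Replace a Return? Kernel MDPs with Outcome-Dependent Rewards

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a kernel MDP, a learner that observes numeric returns needs only the expected reward to be smooth. A person who compares two trajectories, however, reacts to what actually happened. We determine what this costs. Suppose the realized return lies in a class of metric entropy $\epsilon^{-q}$ and each pair of trajectories receives $m$ Bradley–Terry–Luce labels. For kernels of finite rank, the worst-case regret over $K$ episodes is $K^{\max\{1/2,\,1-(m+1)/(q+2)\}}$ up to logarithms, whereas numeric returns give $\sqrt K$ for every $q$. One bit therefore matches the return exactly when $q\le2$, and each further label on the same pair raises this threshold by two. The upper bound rests on an online conversion of labels into noisy returns and extends to every kernel.

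## 1 Introduction

In reinforcement learning from human feedback, a labeler sees two trajectories and reports which is better. Pavlovic, Vakili and Zhao [1] studied this protocol in kernel MDPs under the Bradley–Terry–Luce (BTL) model. Their algorithm PROSTO has regret $\widetilde O(K^{1-(\beta_p-1)^2/(2\beta_p(\beta_p+1))})$, where $\beta_p>1$ is the eigen-decay exponent of the kernel. They describe preferences as strictly harder to learn from than numeric returns, without proving a separation.

Their reward is a deterministic function of the state and action. With numeric feedback this convention loses nothing, because a reward that depends on the next state matters only through its conditional mean. In a kernel MDP, every bounded function of the next state, however rough, has its conditional mean in the reproducing kernel Hilbert space (RKHS).

With preferences the convention matters. The labeler sees the outcome, so the realized reward sits inside a nonlinear link and its fluctuations no longer average out. We therefore ask:

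*How complex can the labeler's response to outcomes be before preferences become harder than returns, and how many labels per pair restore the numeric rate?*

### 1.1 Main Results

Let $q$ be the entropy exponent of the class of realized returns, $m$ the number of labels per pair, and $\gamma_K$ the information gain of the kernel. We obtain regret
$$\widetilde O\Big(\sqrt{\gamma_K}\;K^{\max\left\{\frac12,\;1-\frac{m+1}{q+2}\right\}}\Big)$$
and show, for every $m$ and $q$, that the power of $K$ cannot be lowered. This has three consequences.

- **Preferences can be polynomially harder than returns.** With one label and $q>2$, the regret can be $K^{q/(q+2)}$ on instances where returns give $\sqrt K$. Lipschitz rewards in high dimension also give a separation.
- **Relabeling changes the exponent.** For $q=4$ and finite rank, one label per pair forces regret $K^{2/3}$. Spending the same $K$ bits as two labels on every other pair gives $\widetilde O(\sqrt K)$.
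- **The smoothness of the reward kernel is irrelevant.** Every ball in the RKHS of a bounded kernel has $q\le2$, so one label suffices. In the model of [1] with i.i.d. start states, the exponent improves to $1-(\beta_p-1)/(2\beta_p)$.

### 1.2 Technical Challenges and Contributions

**(i) Inverting the link.** No function of finitely many labels is unbiased for the return difference. Expanding the inverse link around a forecast leaves a bias of order $m+1$ in the forecast error. We build an online forecaster that controls the sum of the $(2m+2)$-th powers of its errors. This lets us hide the remaining bias in added noise.

**(ii) Exploring without covering numbers.** Covers of the value function class are polynomially costly in kernel MDPs. We avoid them by using independent samples at different steps. A multiplicative policy update keeps the number of batches logarithmic.

**(iii) Fooling all comparisons at once.** A learner can compare a policy with itself and so measure the fluctuations that bias its other comparisons. Our lower bound matches the label distributions of all pairs of actions simultaneously.

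### 1.3 Related Work

With per-step rewards, Maran et al. [2] obtained sublinear regret for all Matérn kernels, and Hu and Simchi-Levi [3] found the minimax exponent. Kayal et al. [4] matched the numeric rate with preferences in kernel bandits.

Existing reductions to numeric feedback assume a linear link [5], or repeat comparisons against a reference trajectory and depend on the eluder dimension of the reward class [6]. In analyses that fit a reward model, such as [7], the entropy of the class multiplies the leading term. A bound of that form, $\sqrt{K\epsilon^{-q}}+K\epsilon$, gives the exponent $(q+1)/(q+2)$. Repeated labels have been used for unbiased gap estimation [8] and variance reduction [9]. Hidden variation inside the BTL link is known to distort learned utilities [10].

Our conversion is an interactive relative of asymptotic equivalence for generalized linear models [11], and its first-order term is the usual orthogonal correction [12]. The forecaster combines defensive forecasting [13] with the disagreement filter of [14]. The learner uses action centering [15], the fact that a shared prefix cancels under aggregate feedback [16], and batched elimination [17]. Its update is modeled on multiplicative algorithms for optimal design [18]. The lower bound draws on moment matching [19] and on structure-agnostic lower bounds [20].

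## 2 Problem Formulation

An episodic MDP has states $\mathcal S$, actions $\mathcal A$, horizon $H$ and transitions $P_h$. Write $z=(x,a)\in\mathcal Z=\mathcal S\times\mathcal A$. A trajectory $\tau$ has realized return
$$U(\tau)=\sum_{h=1}^H R_h(z_h,x_{h+1}),\qquad R_h\in[0,1].$$
The expected reward is $r_h(z)=\int R_h(z,x')P_h(dx'\mid z)$. The value functions $V^\pi_h,Q^\pi_h,V_h^\star,Q_h^\star$ are defined from $r_h$ as usual.

**Kernel MDP assumption.** Let $k$ be a kernel on $\mathcal Z$ with RKHS $\mathcal H_k$ and features $\|\phi(z)\|\le1$. Its information gain is $\gamma_n(\lambda)=\sup\log\det(I+\lambda^{-1}\mathbf K)$, the supremum being over Gram matrices of $n$ points.

**Assumption 2.1.** For a known $B\ge1$, we have $\|r_h\|_{\mathcal H_k}\le B$ and $\|P_hV\|_{\mathcal H_k}\le B\|V\|_\infty$ for all bounded measurable $V$. For some $N\ge3$, $|\mathcal A|\le N$ and $\phi(\mathcal Z)$ has a $K^{-2}$-net of size at most $N$.

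The norm conditions follow from those of [1]. Matérn features on $[0,1]^d$ are Hölder continuous. A continuous action set can then be replaced by a grid with $\log N=O(d\log K)$, which changes the optimal value by at most $BH^2K^{-2}$.

**Interaction protocol.** In round $t\le K$, where $K\ge3$, a start state is drawn independently from an unknown law $\mu$. The learner runs two possibly randomized policies $\pi_t,\pi_t'$ from it and observes the independent trajectories $\tau_t,\tau_t'$. Put
$$\Delta_t=U(\tau_t)-U(\tau_t'),\qquad \sigma(u)=\frac1{1+e^{-u}},\qquad\kappa=\frac1{\sigma'(H)}.$$
We compare two kinds of feedback.

- *Preference feedback* consists of $m$ independent labels $y_{t,1},\dots,y_{t,m}\sim\mathrm{Ber}(\sigma(\Delta_t))$.
- *Numeric feedback at level $\rho\ge H$* is a variable $Y_t\in\{\pm\rho\}$ with conditional mean $\Delta_t$. A learner who sees the returns can generate it with $\rho=H$.

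**The class of returns.** The learner knows a class $\mathcal U$ containing $U$. An *expert* is a rule that computes a prediction $f_t\in[-H,H]$ from the first $t$ trajectory pairs.

**Assumption 2.2.** There are $A\ge1$ and $q>0$ such that, for each $\epsilon\in(0,1]$, some set $\mathcal E_\epsilon$ of experts with $\log|\mathcal E_\epsilon|\le A\epsilon^{-q}$ has the following property. For every $U\in\mathcal U$ and every sequence of $K$ pairs, some expert in $\mathcal E_\epsilon$ has $|f_t-\Delta_t|\le\epsilon$ for all $t$.

A sup-norm $\epsilon/2$-cover of $\mathcal U$ provides such experts, so $\alpha$-Hölder rewards in $p$ variables have $q=p/\alpha$. RKHS balls have $q=2$ and $A=O(\log K)$ by Lemma A.1. The feedback model of [1] is the case $m=1$ and $R_h(z,x')=r(z)$.

**Regret.** As in [1],
$$\mathfrak R(K)=\sum_{t=1}^K\Big[V_1^\star(x_1^t)-\tfrac12V_1^{\pi_t}(x_1^t)-\tfrac12V_1^{\pi'_t}(x_1^t)\Big].$$
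Constants may depend on $m$ and $q$, and $\widetilde O$ hides powers of $\log(NK)$.

## 3 Algorithm Description

The algorithm TRADE (**T**aylor-corrected **R**eturns with **A**ction elimination and **D**efensive **E**stimation) has two parts. A converter turns the labels into variables $Y_t$, and a learner treats these as numeric feedback.

**Forecasting the return difference.** Let $\epsilon_j=2^{-j}$ for $0\le j\le J=\lceil(\log_2K)/(q+2)\rceil$. Each pair $(j,f)$ with $f\in\mathcal E_{\epsilon_j}$ is a *bettor*, with initial wealth $w_0(j,f)=1/((J+1)|\mathcal E_{\epsilon_j}|)$. Let $s_j$ be the odd function that vanishes on $[0,2\epsilon_j]$, equals $\epsilon_j/12$ on $[3\epsilon_j,\infty)$, and is linear in between.

After seeing $(\tau_t,\tau_t')$, choose the smallest $\widehat\Delta_t\in[-H,H]$ with
$$\sum_{j,f}w_{t-1}(j,f)\,s_j(f_t-\widehat\Delta_t)=0. \tag{1}$$
A solution exists by the intermediate value theorem. Set $\widehat p_t=\sigma(\widehat\Delta_t)$ and, after seeing the labels, update
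$$w_t(j,f)=w_{t-1}(j,f)\big[1+s_j(f_t-\widehat\Delta_t)(y_{t,1}-\widehat p_t)\big].$$

**Converting the labels.** With $\operatorname{logit}=\sigma^{-1}$, compute
$$Z_t=\widehat\Delta_t+\sum_{i=1}^m\frac{\operatorname{logit}^{(i)}(\widehat p_t)}{i!}\prod_{l=1}^i(y_{t,l}-\widehat p_t). \tag{2}$$
Output $Y_t=\pm\rho$ with probability $(1\pm Z_t/\rho)/2$, where
$$\rho=C\kappa^m\sqrt A\,\log^{3/2}(K/\delta)\,K^{\frac{(q-2m)_+}{2(q+2)}}. \tag{3}$$
Here $\delta\le1/3$ is an error probability and $C$ is a sufficiently large constant.

**Probes and regression.** Given policies $\pi,\pi^0$ and a step $h$, a *probe* is the following round. The first rollout follows $\pi$ until it reaches $x_h$. It draws $a\sim\pi_h(\cdot\mid x_h)$, $a'\sim\pi^0_h(\cdot\mid x_h)$ and a fair sign $\varsigma$. It plays $a$ if $\varsigma=1$ and $a'$ otherwise, and then follows $\pi^0$. The second rollout follows $\pi^0$ throughout.

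The *design point* of the probe is $\Phi(x_h,a,a')=(\phi(x_h,a),\phi(x_h,a'))\in\mathcal H_k\oplus\mathcal H_k$. For a sample $D$ of probes with design points $\Phi_l$ and responses $F_l$, set $\Lambda=2\rho^2\mathbf{Id}+\sum_l\Phi_l\otimes\Phi_l$. Define the estimate and its width by
$$\widehat E_D[F](x,a)=\mathbb E_{a'}\Big\langle\Phi(x,a,a'),\Lambda^{-1}\sum_l\Phi_lF_l\Big\rangle,\qquad b_D(x,a)=\max\Big\{\frac1K,\ \rho\,\mathbb E_{a'}\|\Phi(x,a,a')\|_{\Lambda^{-1}}\Big\},$$
where $a'\sim\pi_h^0(\cdot\mid x)$. Note that $b_D\le1$.

**The learner.** Let $I=\lceil H\log N\rceil$ and $\beta=C(BH+\sqrt{\log(NK)})$. Start with active sets $\mathcal A_h(x)=\mathcal A$. Run the following epoch for $n=1,2,4,\dots$ until the rounds are exhausted.

1. Let $\pi^0=\pi^1$ be uniform on the active sets.
2. For $i=1,\dots,I$:
   - For each $h$, collect two samples $D^i_h,\widetilde D^i_h$, each of $n$ probes of $(\pi^i,\pi^0,h)$. Let $b^i_h$ be the larger of their widths.
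   - From $W^i_{H+1}=0$, compute backwards
$$G^i_h=\operatorname{clip}_{[1/K,\,H-h+1]}\Big(\widehat E_{D^i_h}\big[(1+\varsigma)W^i_{h+1}(x_{h+1})\big]+(1+\beta)b^i_h\Big),\qquad W^i_h(x)=\sum_a\pi^i_h(a\mid x)G^i_h(x,a).$$
   - Set $\pi^{i+1}_h(a\mid x)=\pi^i_h(a\mid x)\,G^i_h(x,a)/W^i_h(x)$.
3. Let $\bar b_h(z)=\min_ib^i_h(z)$, attained at $i(z)$. From $V^\pm_{H+1}=0$, compute backwards
$$Q_h^\pm(z)=\widehat E_{\widetilde D_h^{i(z)}}\big[2\varsigma Y+(1+\varsigma)V^\pm_{h+1}(x_{h+1})\big](z)\pm\beta\bar b_h(z),\qquad V^\pm_h(x)=\operatorname{clip}_{[0,H]}\max_{a\in\mathcal A_h(x)}Q^\pm_h(x,a).$$
4. Keep the actions $a\in\mathcal A_h(x)$ with $Q_h^+(x,a)\ge\max_{a'\in\mathcal A_h(x)}Q_h^-(x,a')$. If there are none, leave the set unchanged.

## 4 Performance Guarantees and Technical Challenges

The first theorem lets any learner for numeric feedback run on preferences. The *transcript* consists of the learner's random choices, the trajectories and the variables $Y_t$.

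**Theorem 4.1 (conversion).** *Suppose Assumption 2.2 holds. Run any learner in any MDP, with start states chosen by any rule based on the transcript so far. Let $\mathbb P$ be the law of the transcript under the converter, and $\mathbb Q$ its law under numeric feedback at the level (3). Then every event $E$ satisfies*
$$\mathbb P(E)\le e\,\mathbb Q(E)+2\delta .$$

**Theorem 4.2 (upper bound).** *Under Assumptions 2.1 and 2.2, TRADE with $\delta=1/K$ satisfies*
$$\mathbb E\,\mathfrak R(K)=\widetilde O\Big(B^2H^5\big(1+\rho\sqrt{K\gamma_K(\rho^2)}\big)\Big).$$
*If returns are observed, the same bound holds with $\rho=H$ and without Assumption 2.2.*

**Theorem 4.3 (lower bound).** *Fix $m\ge1$. Let $H=1$, $\mathcal S=[0,1]^d$ and $\mathcal A=\{0,1\}$, and suppose $\mathcal H_k$ contains the indicators of the two actions. For all large $K$, every learner has worst-case expected regret*

1. *$\Omega(K^{\max\{1/2,\,1-(m+1)/(q+2)\}})$ over some class satisfying Assumption 2.2, for any given $q>0$, with $A$ independent of $K$;*
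2. *$\Omega(K^{1-2(m+1)\alpha/d})$ over the rewards $R(x_1,x_2)$ that are $\alpha$-Hölder with constant $3$, for any $\alpha\in(0,1]$;*
3. *$\Omega(K)$ over continuous rewards.*

*The instances have known transitions with bounded densities, and satisfy the norm conditions of Assumption 2.1 with $B$ independent of $K$.*

The proofs are in Appendices A, B and C.

**Sharpness.** Theorem 4.3 applies to Matérn kernels and to the rank-two kernel $\mathbf 1\{a=a'\}$. Finite rank gives $\gamma_K=O(\log K)$, so Theorems 4.2 and 4.3(1) match up to logarithms. It follows that the power of $K$ in (3) is optimal for every $m$ and $q$. For the Hölder class in part 2 and the rank-two kernel, regret $\widetilde O(\sqrt K)$ is attainable if $m\ge d/\alpha$ and impossible if $m<d/(4\alpha)-1$.

**Matérn kernels.** Under the eigen-decay assumption of [1], $\gamma_K=\widetilde O(K^{1/\beta_p})$ [21]. For $q\le2m$, Theorem 4.2 then gives regret $\widetilde O(K^{1-(\beta_p-1)/(2\beta_p)})$.

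Theorem 4.1 also transfers sharper results. Consider a Matérn-$\nu$ kernel on $[0,1]^{d_S}\times[0,1]^{d_A}$ with $d_S,d_A\ge1$ and $H\ge2$. Suppose $r_h$ and the densities $P_h(x'\mid\cdot)$ have known RKHS norm bounds. From per-step reward samples in $[0,1]$, the algorithm of [3] has expected regret $\widetilde O(K^{e_\star})$, where
$$e_\star=\max\Big\{\frac{\nu+d_A}{2\nu+d_A},\ \frac{\nu+d_A+3d_S/2}{2\nu+d_A+2d_S}\Big\}.$$

**Corollary 4.4.** *In that model, suppose the start state is fixed, only $R_H$ is nonzero, and Assumption 2.2 holds with $q\le2m$. Then preference feedback also allows expected regret $\widetilde O(\kappa^m\sqrt A\,K^{e_\star})$.*

**Limitations.** The converter enumerates experts, so it does not run in polynomial time as PROSTO does. Theorem 4.2 has a larger power of $H$ than [1], and it needs i.i.d. start states, although Theorem 4.1 does not. We do not claim that Theorem 4.2 is minimax for Matérn kernels.

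## 5 Conclusion

When a labeler responds to realized outcomes, $m$ labels per pair replace the numeric return for all classes with entropy exponent at most $2m$. Above this threshold the worst-case regret is polynomially larger, with the exponent determined here. The exact exponent for Hölder classes, and the joint dependence on $q$ and Matérn smoothness above the threshold, are not settled by our bounds.

## Appendix A. The Conversion

Lemma A.1 verifies Assumption 2.2 for RKHS balls, using the standard passage from mistake bounds to experts [22]. Lemmas A.2 and A.3 bound the forecast errors and the resulting bias. A change of measure then proves Theorem 4.1.

### A.1 Auxiliary lemmas

**Lemma A.1.** *If every $U\in\mathcal U$ has the form $\langle\theta,\psi(\tau)\rangle$ for a known feature map $\psi$, with $\|\theta\|\le1$ and $\|\psi\|\le L$, where $L\ge1$, then Assumption 2.2 holds with $q=2$ and $A=4L^2\log(2K+1)$.*

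*Proof.* Let $g_t=\psi(\tau_t)-\psi(\tau'_t)$ and start from $\widehat\theta=0$. In round $t$, as long as $|\langle\theta-\widehat\theta,g_t\rangle|>\epsilon$, add $\pm\epsilon g_t/(4L^2)$ to $\widehat\theta$, using the sign of that inner product. Each update lowers $\|\theta-\widehat\theta\|^2$ by at least $\epsilon^2/(4L^2)$, so there are at most $4L^2/\epsilon^2$ updates.

The list of their rounds and signs determines an expert, which predicts $\langle\widehat\theta,g_t\rangle$ clipped to $[-H,H]$. There are at most $(2K+1)^{4L^2/\epsilon^2}$ such lists. ∎

Write $p_t=\sigma(\Delta_t)$, $u_t=|\Delta_t-\widehat\Delta_t|$ and $v_t=\widehat p_t(1-\widehat p_t)\ge1/\kappa$. Let $\mathbb E_t$ condition on all earlier rounds and on the current pair. Since $|\sigma''|\le\sigma'$,
$$|p_t-\widehat p_t|\ge v_t(1-e^{-u_t})\ge\tfrac12v_t\min\{u_t,1\}. \tag{4}$$

**Lemma A.2.** *Let $L_j=\log((J+1)|\mathcal E_{\epsilon_j}|/\delta)$. With probability at least $1-\delta$, for all $j\le J$,*
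$$\sum_{t:\,u_t\ge4\epsilon_j}|p_t-\widehat p_t|\le48L_j/\epsilon_j .$$

*Proof.* Fix a bettor and let $X_t=w_t/w_{t-1}$. By (1), the total wealth stays equal to $1$, so $\prod_tX_t\le1/w_0$. The product $\prod_tX_t^{-1}/\mathbb E_t[X_t^{-1}]$ has mean one. By Markov's inequality and a union bound, with probability at least $1-\delta$ it is at most $1/(\delta w_0)$ for every bettor. On this event, every bettor at scale $j$ satisfies
$$\sum_t-\log\mathbb E_t[X_t^{-1}]\le2L_j. \tag{5}$$

Take an expert that is $\epsilon_j$-accurate on the realized sequence, and write $s=s_j(f_t-\widehat\Delta_t)$. If $s\neq0$, then $u_t\ge\epsilon_j$ and $p_t-\widehat p_t$ has the sign of $s$. In that case (4) gives
$$\mathbb E_t(y_{t,1}-\widehat p_t)^2\le v_t+|p_t-\widehat p_t|\le3|p_t-\widehat p_t|/\epsilon_j .$$
Since $1/(1+x)\le1-x+2x^2$ for $x\ge-1/2$, and $|s|\le\epsilon_j/12$,
$$\mathbb E_t[X_t^{-1}]\le1-|s||p_t-\widehat p_t|+6s^2|p_t-\widehat p_t|/\epsilon_j\le1-\tfrac12|s||p_t-\widehat p_t| .$$
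This also holds when $s=0$. Whenever $u_t\ge4\epsilon_j$, we have $|s|=\epsilon_j/12$. Substituting into (5) proves the claim. ∎

**Lemma A.3.** *We have $|Z_t|\le H+m\kappa^m$. On the event of Lemma A.2, the biases $\vartheta_t=\mathbb E_tZ_t-\Delta_t$ satisfy*
$$\sum_t\vartheta_t^2\le S:=C'\kappa^{2m}A\log^2(K/\delta)\,K^{(q-2m)_+/(q+2)}.$$

*Proof.* For $i\ge1$,
$$\operatorname{logit}^{(i)}(p)=(i-1)!\,\big[(1-p)^{-i}+(-1)^{i-1}p^{-i}\big]. \tag{6}$$
Hence $|\operatorname{logit}^{(i)}(p)|/i!\le(p(1-p))^{-i}$, which bounds $Z_t$. The labels are independent, so $\mathbb E_tZ_t$ is the degree-$m$ Taylor polynomial of $\operatorname{logit}$ at $\widehat p_t$, evaluated at $p_t$.

*Rounds with $u_t\ge4$.* Here $\zeta_t=|p_t-\widehat p_t|/v_t$ lies in $[1/2,\kappa]$, and $|\vartheta_t|\le2H+\sum_{i=1}^m\zeta_t^i$. As $H^2\le\kappa$, this gives $\vartheta_t^2=O(\kappa^{2m-1}\zeta_t)$. Lemma A.2 with $j=0$ gives $\sum\zeta_t\le48\kappa L_0$. These rounds therefore contribute $O(\kappa^{2m}L_0)$.

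*Rounds with $u_t<4$.* Between $\Delta_t$ and $\widehat\Delta_t$, the derivative $\sigma'$ varies by a factor of at most $e^4$. The Lagrange remainder thus gives $|\vartheta_t|\le(e^4u_t)^{m+1}$. For $1\le j\le J$, (4) and Lemma A.2 show that at most $96\kappa L_j/\epsilon_j^2$ rounds have $u_t\in[4\epsilon_j,8\epsilon_j)$. They contribute $O(\kappa L_j\epsilon_j^{2m})$. The rounds with $u_t<4\epsilon_J$ contribute $O(K\epsilon_J^{2m+2})$.

Add these contributions, using $L_j\le A\epsilon_j^{-q}+\log((J+1)/\delta)$ and $\epsilon_J\asymp K^{-1/(q+2)}$. ∎

### A.2 Proof of Theorem 4.1

Choose $C$ in (3) so that $\rho\ge2(H+m\kappa^m)$ and $\rho^2\ge12S\log(1/\delta)$.

Extend $\mathbb P$ to include the labels. View each round as drawing first $Y_t$, whose conditional mean is $\Delta_t+\vartheta_t$, and then the labels given $Y_t$. Form a second measure by changing that mean to $\Delta_t$ and keeping every other conditional law. Its transcript has law $\mathbb Q$.

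The log-likelihood ratio of the two measures is $\sum_t\log(1+\xi_t)\le\sum_t\xi_t$, where
$$\xi_t=\frac{Y_t\vartheta_t}{\rho^2+Y_t\Delta_t},\qquad|\xi_t|\le\frac{2|\vartheta_t|}\rho,\qquad\mathbb E_t\xi_t=\frac{\vartheta_t^2}{\rho^2-\Delta_t^2}\le\frac{2\vartheta_t^2}{\rho^2}.$$
By Hoeffding's lemma, $\exp\big(\lambda\sum_t(\xi_t-\mathbb E_t\xi_t)-2\lambda^2\sum_t\vartheta_t^2/\rho^2\big)$ has $\mathbb P$-mean at most one. Take $\lambda=2\log(1/\delta)$ and apply Markov's inequality and Lemma A.3. With probability at least $1-2\delta$,
$$\sum_t\xi_t\le\tfrac12+(2+2\lambda)S/\rho^2\le1 .$$
So the likelihood ratio is at most $e$ outside an event of $\mathbb P$-probability $2\delta$. ∎

## Appendix B. The Regret Bound

Regret is a function of the transcript with values in $[0,HK]$. Integrating Theorem 4.1 over its level sets gives $\mathbb E_{\mathbb P}\mathfrak R\le e\,\mathbb E_{\mathbb Q}\mathfrak R+2H$. We may therefore assume numeric feedback at level $\rho$ throughout this appendix.

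### B.1 Auxiliary lemmas

Write $Q^0,V^0$ for the value functions of $\pi^0$, so that $\|Q_h^0\|_{\mathcal H_k}\le BH$. In a probe, the sign $\varsigma$ is independent of the prefix, the two candidate actions and the second rollout. Given $(x_h,a,a')$, it follows that
$$\mathbb E[2\varsigma Y]=Q^0_h(x_h,a)-Q_h^0(x_h,a'),\qquad\mathbb E[(1+\varsigma)V(x_{h+1})]=P_hV(x_h,a). \tag{7}$$

**Lemma B.1.** *With probability at least $1-2/K$, the following hold in all completed epochs, for all $i,h,z$. The regression in step 2 is within $\beta b^i_h(z)$ of $P_hW^i_{h+1}(z)$. The regressions in step 3 are within $\beta\bar b_h(z)$ of $Q^0_h(z)-V_h^0(x)+P_hV^\pm_{h+1}(z)$.*

*Proof.* Given the earlier iterations, $W^i_{h+1}$ is independent of $D_h^i$. The second samples affect step 2 only through their design points, and $V_{h+1}^\pm$ uses their responses only at steps after $h$. In each regression we may therefore condition on the design and on the continuation function, and the responses remain independent. They satisfy $|F_l|\le4\rho$. By (7), their means are $\langle\theta,\Phi_l\rangle$ for some $\|\theta\|\le3BH$.

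At a fixed $\Phi$, the ridge bias is at most $\sqrt2\rho\|\theta\|\|\Phi\|_{\Lambda^{-1}}$. The weights $\langle\Phi,\Lambda^{-1}\Phi_l\rangle$ have squared sum at most $\|\Phi\|^2_{\Lambda^{-1}}$. By Hoeffding's inequality, with probability at least $1-K^{-2}$ the noise term is $O(\rho\|\Phi\|_{\Lambda^{-1}}\sqrt{\log(NK)})$ at all $N^2$ pairs of net points.

The noise term is $6K$-Lipschitz in $\Phi$, and $\rho\|\Phi\|_{\Lambda^{-1}}$ is $1$-Lipschitz. The error from leaving the net is therefore absorbed by the term $1/K$ in $b_D$. Average over $a'$ and take a union bound over the at most $2K$ regressions. ∎

Define $M_{H+1}=0$ and $M_h(x)=\max_{a\in\mathcal A_h(x)}(\bar b_h+P_hM_{h+1})(x,a)$, using the active sets at the start of the epoch. This is the largest expected total width that an active policy can collect.

**Lemma B.2.** *On the event of Lemma B.1,*
$$\mathbb E_\mu M_1\le\frac{e(1+2\beta)}I\sum_{i=1}^I\sum_{h=1}^H\mathbb E_{\pi^i}\,b^i_h(z_h).$$

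*Proof.* We have $b^i_h\in[1/K,1]$ and $0\le W^i_{h+1}\le H-h$. Lemma B.1 thus gives
$$b_h^i+P_hW^i_{h+1}\le G^i_h\le(1+2\beta)b^i_h+P_hW^i_{h+1}. \tag{8}$$
Let $\operatorname{GM}$ denote the geometric mean over $i=1,\dots,I$. For an active action $a$,
$$1\ge\pi_h^{I+1}(a\mid x)\ge\frac1N\prod_{i=1}^I\frac{G^i_h(x,a)}{W_h^i(x)} .$$
The geometric mean is increasing, concave and homogeneous, hence superadditive. Using $N^{1/I}\le e^{1/H}$, the lower bound in (8) and Jensen's inequality,
$$e^{1/H}\operatorname{GM}W^i_h(x)\ge\operatorname{GM}G_h^i(x,a)\ge\big(\bar b_h+P_h\operatorname{GM}W_{h+1}^i\big)(x,a).$$
Backward induction yields $M_1\le e\operatorname{GM}W_1^i\le\frac eI\sum_iW_1^i$. Finally, unrolling the upper bound in (8) gives $\mathbb E_\mu W_1^i\le(1+2\beta)\sum_h\mathbb E_{\pi^i}b_h^i(z_h)$. ∎

**Lemma B.3.** *On the same event, optimal actions are never eliminated. Every policy $\pi$ that uses only actions surviving the epoch satisfies $\mathbb E_\mu[V_1^\star-V_1^\pi]\le4\beta H\,\mathbb E_\mu M_1$.*

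*Proof.* Suppose the optimal actions are active when the epoch starts. The functions $\widetilde Q_h=Q_h^\star-V_h^0$ and $\widetilde V_h=V_h^\star-V_h^0\in[0,H]$ satisfy
$$\widetilde Q_h=Q_h^0-V_h^0+P_h\widetilde V_{h+1},\qquad\widetilde V_h(x)=\max_{a\in\mathcal A_h(x)}\widetilde Q_h(x,a).$$
Backward induction with Lemma B.1 gives $Q_h^-\le\widetilde Q_h\le Q_h^+$ and, for active actions,
$$|Q_h^\pm-\widetilde Q_h|\le2\beta\bar b_h+P_h|V_{h+1}^\pm-\widetilde V_{h+1}|\le2\beta M_h(x).$$
So the optimal actions survive, and every survivor has $V_h^\star(x)-Q_h^\star(x,a)\le4\beta M_h(x)$. The suboptimality of $\pi$ is the expected sum of these gaps along its trajectory. Since $\pi$ is active, $\mathbb E_\pi M_h(x_h)$ is nonincreasing in $h$, which proves the bound. ∎

### B.2 Main proofs

*Proof of Theorem 4.2.* Write $\gamma=\gamma_K(\rho^2)$. Given the policies, the design points of a sample are i.i.d. Their Gram matrix is a sum of two Gram matrices of $k$, and $\log\det(I+\cdot)$ is subadditive on positive semidefinite matrices. Let $\Lambda_l$ be the operator formed from the first $l$ points. The elliptic potential inequality gives
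$$\sum_{l=1}^n\|\Phi_l\|^2_{\Lambda_{l-1}^{-1}}\le2\sum_{l=1}^n\log\big(1+\|\Phi_l\|^2_{\Lambda_{l-1}^{-1}}\big)\le4\gamma .$$
The expected terms on the left decrease in $l$, so a fresh design point has $\mathbb E\|\Phi\|_{\Lambda^{-1}}^2\le4\gamma/n$. Averaging over both samples,
$$\mathbb E\big[\mathbb E_{\pi^i}b^i_h(z_h)\big]\le2/K+4\rho\sqrt{\gamma/n}.$$

The next epoch has at most $4IHn$ rounds and plays only surviving actions. By Lemmas B.2 and B.3, on the event of Lemma B.1 each round contributes expected regret $O(\beta^2H^2(1/K+\rho\sqrt{\gamma/n}))$. A completed epoch has $2IHn\le K$, so the sum over epochs is
$$O\big(\beta^2H^2(1+\rho\sqrt{IHK\gamma})\big).$$
The first epoch adds at most $2IH^2$, and the failure event adds at most $2H$. ∎

*Proof of Corollary 4.4.* We use the doubling scheme of [5]. In each epoch, a fresh copy of the algorithm of [3] controls the first rollout. The second rollout uses a policy drawn uniformly from those used by the first rollout in the previous epoch. Let $\bar V$ be the value of this mixture.

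Report reward zero before step $H$ and $(1+Y_t/\rho)/2$ at step $H$. The latter has conditional mean $\frac12+(r_H(z_H)-\bar V)/(2\rho)$. This function has bounded norm because the RKHS contains the constants. In an epoch of length $n$, the first rollout therefore has expected regret $\widetilde O(\rho n^{e_\star})$. The regret of the second is at most twice that of the first in the previous epoch. Sum over epochs. ∎

## Appendix C. The Lower Bound

For $\ell\in\{-1,0,1\}$, let *level* $\ell$ be the slab of states whose first coordinate lies in $[(2\ell+2)/5,(2\ell+3)/5]$. The start state is uniform on level $0$. Action $0$ leads to a uniform state of level $0$. Action $1$ leads to a uniform state of level $-1$ or $1$, each with probability $1/2$.

A *profile* $\lambda$ is a triple of finitely supported laws $\lambda_\ell$ on $\mathbb R$ whose means are $\ell c$, for some $c\in\mathbb R$. Given a profile, the reward at level $\ell$ will be distributed as
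$$\tfrac12+\ell\omega+|\ell|\Gamma+\eta X_\ell,\qquad X_\ell\sim\lambda_\ell, \tag{9}$$
where $\omega=1/4$ if $m$ is odd and $\omega=0$ if $m$ is even. Under every profile, the two actions have values $1/2$ and $1/2+\Gamma$.

Both rollouts will share one profile. With $X,X'$ independent given the profile, a comparison of levels $\ell$ and $\ell'$ has success probability
$$p_{\ell\ell'}=\sigma\big((\ell-\ell')\omega+(|\ell|-|\ell'|)\Gamma+\eta D_{\ell\ell'}\big),\qquad D_{\ell\ell'}=X_\ell-X'_{\ell'} .$$

### C.1 Matching all comparisons

**Lemma C.1.** *There are $c_0,\eta_0>0$ and a finite set of profiles with the following property. For each $\eta\in(0,\eta_0]$, there are distributions $\Pi_+,\Pi_-$ on this set such that the two models $(\lambda\sim\Pi_\pm,\ \Gamma=\pm c_0\eta^{m+1})$ have the same moments $\mathbb E\,p_{\ell\ell'}^j$ for all $\ell,\ell'$ and all $j\le m$.*

*Proof.* A *test* is a family $f=(f_{\ell\ell'})_{\ell\ge\ell'}$ of polynomials of degree at most $m$ with $f_{\ell\ell'}(\sigma((\ell-\ell')\omega))=0$, subject to a parity condition:

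- If $m$ is odd, each $f_{\ell\ell}$ is even about $1/2$.
- If $m$ is even, each $f_{\ell\ell}$ is zero and the other polynomials are odd about $1/2$.

The tests form a finite-dimensional vector space. Expand $f_{\ell\ell'}(\sigma((\ell-\ell')\omega+u))=\sum_{j\ge1}g_{\ell\ell',j}u^j$. For each fixed test and profile,
$$F_f(\lambda):=\sum_{\ell\ge\ell'}\mathbb Ef_{\ell\ell'}(p_{\ell\ell'})=\sum_{j=1}^{m+1}\eta^j\,T_jf(\lambda)+O(\eta^{m+2}+|\Gamma|),\qquad T_jf=\sum_{\ell\ge\ell'}g_{\ell\ell',j}\,\mathbb ED_{\ell\ell'}^j . \tag{10}$$

**Step 1: if $T_1f,\dots,T_{m+1}f$ vanish on all profiles, then $f=0$.**

Let $3\le j\le m+1$. The function $T_jf$ is a polynomial in $c$ and in the central moments of orders $2,\dots,j$ of the three laws. These variables range over a set with nonempty interior, so the polynomial is zero. Write $v_\ell$ for the variance of $\lambda_\ell$. The monomials $c^{j-2}v_\ell$ together contribute
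$$\binom j2\sum_{\ell>\ell'}g_{\ell\ell',j}\,\big((\ell-\ell')c\big)^{j-2}(v_\ell+v_{\ell'}). \tag{11}$$
The three sums $v_\ell+v_{\ell'}$ are linearly independent, so $g_{\ell\ell',j}=0$ for $\ell>\ell'$. The diagonal coefficients vanish as well: by parity if $j$ is odd, and by making one level random at a time if $j$ is even. Thus
$$f_{\ell\ell'}(p)=g_{\ell\ell',1}u+g_{\ell\ell',2}u^2+O(u^{m+2}),\qquad u=\operatorname{logit}p-(\ell-\ell')\omega. \tag{12}$$
The $(m+1)$-st derivative of the left side with respect to $p$ is zero.

We next show that all $g_{\ell\ell',2}$ vanish. For even $m$ this follows from parity. For odd $m$, first take $\ell=\ell'$. Then $g_{\ell\ell,1}=0$, and $u^2=4\operatorname{artanh}^2(2p-1)$ has a positive coefficient at $(2p-1)^{m+1}$. Hence $g_{\ell\ell,2}=0$. Formula (11) now also applies with $j=2$, and gives $g_{\ell\ell',2}=0$ for $\ell>\ell'$.

Finally, for $\ell>\ell'$, (6) shows that $\operatorname{logit}^{(m+1)}$ is positive at $\sigma((\ell-\ell')\omega)$ for both parities of $m$. So (12) forces $g_{\ell\ell',1}=0$. Every $f_{\ell\ell'}$ now has a zero of order at least $m+2$, and hence $f=0$.

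**Step 2: matching all tests.**

Let $\mathcal T_j=\{f:T_if=0\text{ for all }i<j\}$. By Step 1, $\mathcal T_{m+2}=\{0\}$. For each $j\le m+1$, choose a basis of a complement of $\mathcal T_{j+1}$ in $\mathcal T_j$. Together these form a basis $f_1,\dots,f_s$ of all tests. Let $j_a$ be the index at which $f_a$ was chosen, and put $\Psi_a=T_{j_a}f_a$.

The functions $1,\Psi_1,\dots,\Psi_s$ are linearly independent on profiles. Those with equal $j_a$ are independent by construction, and those with different $j_a$ have different degrees of homogeneity when the profile is dilated. Hence there are $s+1$ profiles whose images under $\Psi=(\Psi_a)$ are the vertices of a nondegenerate simplex in $\mathbb R^s$.

At these profiles, (10) with $\Gamma=\pm c_0\eta^{m+1}$ gives
$$\eta^{-j_a}F_{f_a}=\Psi_a+O(\eta+c_0).$$
For small $c_0$ and $\eta$, both perturbed simplices contain the barycenter of the original one. Its two sets of barycentric coordinates define distributions $\Pi_\pm$ under which every test has the same expectation.

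**Step 3: the remaining moments.**

The variable $p_{\ell'\ell}$ has the law of $1-p_{\ell\ell'}$. In particular, $p_{\ell\ell}$ is symmetric about $1/2$. This completes the proof for odd $m$.

For even $m$ we have $\omega=0$, so negating both the profile and $\Gamma$ sends $p_{\ell\ell'}$ to $1-p_{\ell\ell'}$. Replace $\Pi_+$ by the equal mixture of $\Pi_+$ and the negation of $\Pi_-$. By Step 2, all odd moments of $p_{\ell\ell'}-\frac12$ up to order $m$ now vanish. Take the new $\Pi_-$ to be the negation of this mixture. The odd moments vanish under both models, and the even moments agree. ∎

By Lemma C.1, the vector of $m$ labels for levels $(\ell,\ell')$ has the same law $\nu_{\ell\ell'}$ in both models. We decrease $\eta_0$ so that (9) lies in $[0,1]$.

### C.2 Proof of Theorem 4.3

In all instances below, $r$ and $P$ depend only on the action, so their RKHS norms are bounded by a constant.

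We use one testing bound throughout. Suppose two priors have gaps $\pm|\Gamma|$ and induce laws of the observations at total variation distance at most $1/2$. Let $\varphi$ be the fraction of rollouts that play action $0$. The two expected regrets add up to $K|\Gamma|(\mathbb E_+\varphi+1-\mathbb E_-\varphi)$. Hence some instance has
$$\mathbb E\,\mathfrak R(K)\ge K|\Gamma|/4. \tag{13}$$

**Part 1.** Split the binary digits of the fractional part of five times the first coordinate into infinitely many infinite sets. This gives functions $\xi_1,\xi_2,\dots:\mathcal S\to[0,1]$ that are i.i.d. uniform on each level.

For dyadic $\eta\le\eta_0$ and $i\le n_\eta=\lceil\exp(\eta^{-q})\rceil$, define $R_\eta^{\pm,i}(x_1,x_2)$ by (9) with $\Gamma=\pm c_0\eta^{m+1}$. Here $\xi_i(x_1)$ generates the profile from $\Pi_\pm$, and $\xi_i(x_2)$ generates $X_\ell$ from that profile. The class consists of these rewards and of the functions $\frac12+|\ell|\Gamma$ with $|\Gamma|\le1/2$.

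Each $R_\eta^{\pm,i}$ is within $O(\eta)$ of $\frac12+\ell\omega$. A sup-norm cover at scale $\epsilon$ therefore needs to list only those with $\eta\gtrsim\epsilon$, and $O(1/\epsilon)$ other functions. Its logarithmic size is $O(\epsilon^{-q})$, so Assumption 2.2 holds.

Fix $\eta$ and a sign, and draw $i$ uniformly. Let $\mathbb P_0$ be the law of the interaction in which the labels are drawn from $\nu_{\ell\ell'}$ given the levels. Let $L_t^i$ be the likelihood ratio of $R_\eta^{\pm,i}$ to $\mathbb P_0$ after $t$ rounds, and write $L_t^i=L_{t-1}^i(1+\chi_t^i)$. Then $|\chi_t^i|=O(\eta)$, and $\chi_t^i$ has conditional mean zero under $\mathbb P_0$. Hence $\mathbb E_0(L_t^i)^2\le e^{C_1K\eta^2}$ for a constant $C_1$.

The mixture ratio $\bar L_t=n_\eta^{-1}\sum_iL_t^i$ is a $\mathbb P_0$-martingale with increments $n_\eta^{-1}\sum_iL^i_{t-1}\chi_t^i$. The learner may choose its actions after seeing $x_1$. We therefore bound the conditional second moment of an increment by its sum over the four constant choices of an action pair.

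For a constant choice, condition on the levels and the labels. The triples $(\xi_i(x_1),\xi_i(x_2),\xi_i(x_2'))$ remain i.i.d. uniform over $i$. So the $\chi_t^i$ are independent, and they are centered by the definition of $\nu_{\ell\ell'}$. Summing the second moments of the increments gives
$$\mathbb E_0(\bar L_K-1)^2=O\big(K\eta^2e^{C_1K\eta^2}/n_\eta\big).$$

Take the largest dyadic $\eta$ with $C_1K\eta^2\le\eta^{-q}/2$. Then $\eta\asymp K^{-1/(q+2)}$, and the right side tends to zero. For large $K$, both mixtures are within $1/4$ of $\mathbb P_0$ in total variation. By (13), the regret is $\Omega(K\eta^{m+1})=\Omega(K^{1-(m+1)/(q+2)})$.

For the term $\sqrt K$, use the two rewards $\frac12\pm|\ell|\Gamma$. The relative entropy between the laws they induce is $O(mK\Gamma^2)$. Take $\Gamma$ to be a small multiple of $(mK)^{-1/2}$, and apply Pinsker's inequality and (13).

**Parts 2 and 3.** Cut each level into $n^d$ congruent boxes, where $n=\lceil(9K^2)^{1/d}\rceil$. Restrict the start and transition laws to the concentric boxes of half the side length. Their densities remain bounded.

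Attach an independent uniform variable to each box. Define the reward by (9), generating the profile from the variable of the box of $x_1$ and $X_\ell$ from that of the box of $x_2$. The shrunken boxes are at distance at least $1/(10n)$ from one another, and the levels at distance at least $1/5$. If $\eta$ is a sufficiently small multiple of $n^{-\alpha}$, the reward is therefore $\alpha$-Hölder with constant $3$ on the support. McShane's extension, followed by clipping to $[0,1]$, extends it to all states with the same constant.

Until some box is visited twice, each round uses fresh box variables, so its labels have law $\nu_{\ell\ell'}$ under both signs. A repeat among the $3K$ visited states has probability at most $\binom{3K}2/n^d\le1/2$. By (13), the regret is $\Omega(K\eta^{m+1})=\Omega(K^{1-2(m+1)\alpha/d})$.

Taking $\eta=\eta_0$ instead gives continuous rewards and regret $\Omega(K)$. ∎
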